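\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}

\title{Nonlinear multi-study factor analysis without anchors:\\ an exact identifiability criterion under faithfulness and counting conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
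Multi-study factor analysis asks which latent factors are common to several data sets and which belong to only one. The nonlinear sparse model of Moran and Krishnan is known to be identifiable when each factor has two proportional anchor features. We give a necessary and sufficient condition that requires no anchors. It holds within the class of models whose decoders are regular embeddings, whose masks meet two counting conditions, and which satisfy two faithfulness conditions. In this class the noise, the latent dimensions and the shared part of every signal are identifiable. With standard normal factors, a factor is identifiable up to sign if and only if an explicit family of sets, read from the masks, separates it from every other factor of its block. A second exact criterion covers dependent factors, and both can be checked in polynomial time. The criteria show that study-specific variation helps to identify the shared factors. Two studies can identify $K$ shared normal factors when only $\lceil\log_2K\rceil$ rows of the shared mask contain a zero. Without study-specific factors, a piecewise smooth decoder needs at least $K-1$ such rows. Under slightly stronger rank and counting conditions, the criteria also hold for negative-binomial counts with unknown dispersions and a latent log-normal library size.
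\end{abstract}

\section{Introduction}

When the same features are measured in several studies, some of their variation has a common origin and some is peculiar to one study. Multi-study factor analysis describes this by giving each sample a block of shared factors and a block of study-specific factors.

For example, \citet{MK26} analyze platelet gene expression in several disease groups. They use one nonlinear decoder for all groups, with sparse masks that say which factors act on which genes. Each factor is then interpreted through the genes on which it acts. Such an interpretation presupposes that the data determine the factor.

Their guarantee comes from applying a single-study theorem to each study in turn. Every factor must have two \emph{anchors}: features that depend on it alone, through proportional monotone functions. The conclusion concerns the distribution of the factors and the supports of the masks, with a column called shared if its support occurs in every study. Three questions remain. Which masks give identifiability, given that the fitting procedure does not impose anchors? Does having several studies help? And can the library size of count data be latent, a case that \citet{MK26} leave open?

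We answer these questions for a class of models that we call \emph{admissible}. An admissible decoder embeds the factors of each study, and the embedded manifolds have only the shared manifold in common. Every set of factors has enough children in one reference study, and each study leaves enough features free of its specific factors. Finally, two faithfulness conditions hold: the Jacobian has the ranks that its mask allows, and shared and specific factors interact wherever they meet.

First, among admissible models the split into shared and study-specific signal is identifiable, even when the shared mask is full. Second, we determine exactly which individual factors are identifiable in this class, both for standard normal factors and for factors that are arbitrarily dependent within each block. Third, the same criteria hold for negative-binomial counts with a latent log-normal library size, provided that the rank and counting conditions in the reference study also cover the library size.

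The criteria reveal a use for study-specific variation. In a single study, a feature supplies one function of its parents. Once a study-specific factor acts on the feature, it supplies a whole conditional distribution given the shared factors. The mean, variance and higher moments of that distribution behave like additional features with the same parents. As a result, the number of features that must omit a shared normal factor drops from at least $K-1$ to exactly $\lceil\log_2K\rceil$ (Corollary~\ref{cor:log} and Proposition~\ref{prop:limits}).

\parhead{Overview.} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} states the identifiability theorems. Section~\ref{sec:ex} gives examples and lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}\label{sec:rel}

\parhead{Linear methods.} The linear multi-study model is due to \citet{DV19}. \citet{CDX25} study \emph{information switching}, in which shared signal is moved into the study-specific blocks. In one study, \citet{R50} gave rank conditions under which zeros identify the loadings. \citet{AR56} gave a condition that identifies the noise; its combinatorial form is the counting rule treated by \citet{FHL23}. Features that are free of study-specific factors resemble the negative controls of \citet{GS12}, although here they are not known in advance.

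\parhead{Nonlinear methods.} \citet{L24} show that a decoder shared by a control group and a case group does not in general separate the two blocks, and that it does so for piecewise affine decoders. \citet{T26} obtain a separation from orthogonality of Jacobian blocks. \citet{K22} use many domains to identify the changing factors individually and the invariant factors as a block. \citet{Li25} combine sparse mixing with changes in the law of the factors. In our setting the shared factors have the same law in every study, and we identify them individually from as few as two studies.

\parhead{Single-study sparse nonlinear factor analysis.} \citet{M22} use two anchors per factor. \citet{KZ26} recover the mask with one, under a gap condition on pairwise dependence. \citet{Z22}, \citet{ZZ23} and \citet{Z26} need no anchors. They assume instead a relation between the true and the fitted Jacobian that excludes cancellation; \citet{MHS25} make this explicit and also give a sufficient condition in terms of a sparsity gap. Each of our assumptions concerns one model at a time, and our criteria are necessary as well as sufficient within the class.

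\parhead{Ideas used in the proofs.} Spanning conditions on gradients follow the sufficient variability conditions of \citet{La22}. Ranks of Jacobian submatrices are used by \citet{B23}, and intersections of identified groups of factors by \citet{Y24}. Uniqueness of monotone triangular maps appears in \citet{Ma03} and \citet{XB23}. Enlarging a mask without changing its matchable sets is a classical operation on transversal matroids \citep{BW71}. Our lower bounds use measure-preserving twists in the style of \citet{HP99}.

\section{Model}\label{sec:model}

\subsection{Review: Multi-study sparse deep generative model}

There are $G$ features and $M\ge2$ studies. The factors form disjoint \emph{blocks}: a shared block $\cK_S$ of size $K_S$, and a block $\cK_m$ of size $K_m$ for each study. Blocks may be empty. A sample from study $m$ is
\begin{equation}\label{eq:model}
x^{(m)}=s^{(m)}+\varepsilon,\qquad s^{(m)}=f^{(m)}(z,\zeta^{(m)}),\qquad \varepsilon\sim N(0,\Sigma),
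\end{equation}
where $\Sigma$ is diagonal and common to all studies. The vectors $z\sim p_z$, $\zeta^{(m)}\sim p_m$ and $\varepsilon$ are independent. We call $s^{(m)}$ the \emph{signal}.

\citet{MK26} obtain $f^{(m)}$ from a single decoder by setting the factors of the other studies to zero. The consequence that we use is that
\begin{equation}\label{eq:slice}
f^{(m)}(z,0)=f^{(0)}(z)\quad\text{for all }m .
\end{equation}
The masks $W^{(S)}$ and $W^{(m)}$ matter only through the supports $S_j\subseteq\cK_S$ and $T_j^{(m)}\subseteq\cK_m$ of their $j$th rows: the function $f_j^{(m)}$ depends only on the factors in $S_j\cup T_j^{(m)}$.

We consider two classes of factor distributions. In the \emph{normal class}, which is the one fitted in practice, $p_z$ and all $p_m$ are standard normal. In the \emph{general class} they are arbitrary everywhere positive densities. The dimensions, masks, decoder and noise are unknown, as are the densities in the general class. Quantities of a second model carry hats.

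\subsection{The graph of the masks}

In study $m$, the factors in $S_j\cup T^{(m)}_j$ are the \emph{parents} of feature $j$, and $j$ is their \emph{child}. Write $P_m(J)$ for the set of parents of a set $J$ of features. Feature $j$ is \emph{perturbed} in study $m$ if $T_j^{(m)}\neq\emptyset$. Let $A_m$ be the set of perturbed features and $B_m$ its complement.

A set of features is \emph{matchable} in study $m$ if its members can be assigned distinct parents. A \emph{circuit} is a minimal set that is not matchable. By Hall's theorem, a circuit $J$ has exactly $|J|-1$ parents. Two anchors of one factor form a circuit. So do three features that all have the same two parents.

\section{Identifiability}\label{sec:id}

We first separate shared from study-specific signal, and then characterize the identifiable factors. After that we treat count data and selection by a sparsity penalty.

\subsection{Assumptions}

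\begin{assumption}[Regularity]\label{a:reg}
(a) Each $f^{(m)}$ is injective with closed image $\cM_m$, and both $f^{(m)}$ and its inverse are locally Lipschitz.
(b) $\bigcap_{m=1}^M\cM_m$ equals $\cM_0:=f^{(0)}(\R^{K_S})$.
(c) Every feature depends on each of its parents in at least one study.
\end{assumption}

Part (b) holds if some study has no specific factors, or if the single decoder is injective in the factors of two studies jointly.

\begin{assumption}[Counting]\label{a:count}
(a) In study 1, every non-empty set $R$ of factors has at least $2|R|+1$ children.
(b) In every study $m$, every non-empty set $R$ of shared factors has at least $|R|+1$ children in $B_m$.
\end{assumption}

Part (a) is the counting rule of linear factor analysis, and is used only to identify the noise. For a full shared mask, part (b) asks for $K_S+1$ unperturbed features in each study. Neither part requires any zero in $W^{(S)}$.

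\begin{assumption}[Rank faithfulness]\label{a:rank}
If $J$ is matchable in study $m$, the Jacobian of $f_J^{(m)}$ has rank $|J|$ almost everywhere.
\end{assumption}

\begin{assumption}[Interaction faithfulness]\label{a:int}
For each feature $j$ that is perturbed in some study, there is a countable family of finite, locally Lipschitz functions of the form
\[
u(z)=\E\,\psi\big(f_j^{(m)}(z,\zeta^{(m)})\big)
\]
whose gradients span the coordinate subspace $\R^{S_j}$ at almost every $z$. The Borel function $\psi$ and the study $m$ may vary within the family.
\end{assumption}

Thus the conditional law of a perturbed feature responds to every direction of change in its shared parents. For standard normal $\zeta$, this holds for $z_1+e^{z_2}\zeta$, by the first two moments. It fails for $z_1+z_2+\zeta$; Theorem~\ref{thm:main} has a version for such decoders.

\begin{definition}
A model is \emph{admissible} if it satisfies Assumptions \ref{a:reg}--\ref{a:int}.
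\end{definition}

Faithfulness is typical even for small networks.

\begin{proposition}\label{prop:net}
Fix the masks and take standard normal factors. Let $e$ be the masked factor vector of feature $j$ in study $m$, padded with zeros for the other studies, and let
\[
f_j^{(m)}=\alpha_{j0}+\alpha_j^\top e+\sum_{i=1}^{L}c_{ji}\,(v_i^\top e+d_i)_+,\qquad L\ge\max_j|S_j| .
\]
Then Assumptions \ref{a:reg}(c), \ref{a:rank} and \ref{a:int} hold for Lebesgue-almost all weights $(\alpha,c,v,d)$.
\end{proposition}

\subsection{Shared and study-specific signal}

The \emph{baseline map} of study $m$ sends $f^{(m)}(z,\zeta)$ to $f^{(0)}(z)$. In the platelet example, it returns a patient's expression profile with the disease-specific factors switched off.

\begin{theorem}\label{thm:split}
Let model \eqref{eq:model} satisfy Assumptions \ref{a:reg}--\ref{a:rank}.
\begin{enumerate}
\item Let a second model, with continuous decoders and any latent dimensions, have the same signal laws. Then $|\wh A_m|\ge|A_m|$ for each $m$, with equality only if $\wh A_m=A_m$.
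\item Let a second model satisfy Assumptions \ref{a:reg}--\ref{a:rank} and have the same laws of $x^{(1)},\dots,x^{(M)}$. Then the two models have the same $\Sigma$, $K_S$, $K_m$, $A_m$ and baseline maps. Moreover $\wh f^{(m)}=f^{(m)}\circ H^{(m)}$ for homeomorphisms
\begin{equation}\label{eq:H}
H^{(m)}(\wh z,\wh\zeta)=\big(h(\wh z),\,g^{(m)}(\wh z,\wh\zeta)\big),\qquad g^{(m)}(\wh z,0)=0,
\end{equation}
which carry the factor laws of the second model to those of the first. The homeomorphism $h$ is the same in all studies.
\end{enumerate}
\end{theorem}

The idea is as follows. By \eqref{eq:slice}, any features that a model leaves unperturbed must lie on a projection of $\cM_0$, and $\cM_0$ is determined by the signal laws. A matching argument shows that $B_m$ is the unique largest set of features with this property. These features then fix the shared block.

\begin{remark}
Part 2 rules out information switching. It also labels a study-specific factor correctly when every other study has a specific factor with the same support.
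\end{remark}

\subsection{Individual factors}

A factor $k$ is \emph{identifiable} in a class if, for every model of the class with the same observed laws, coordinate $k$ of \eqref{eq:H} is a strictly monotone function of one factor in the corresponding block. The factor is then determined as a function of the signal, and not only in distribution. In the normal class the monotone function must be plus or minus the identity.

\begin{definition}[Visible sets]\label{def:vis}
The \emph{visible sets} of the shared block are
\begin{enumerate}
\item[(i)] the sets $P_m(J)\cap\cK_S$, where $J$ is a circuit of some study $m$; and
\item[(ii)] the sets $S_j$, where $j$ is perturbed in some study.
\end{enumerate}
The visible sets of the block $\cK_m$ are the sets $P_m(J)\cap\cK_m$, where $J$ is a circuit of study $m$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k$ be a factor of an admissible model.
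\begin{enumerate}
\item Among admissible models of the normal class, $k$ is identifiable if and only if, for every other factor $l$ of its block, some visible set contains exactly one of $k$ and $l$.
\item Among admissible models of the general class, $k$ is identifiable if and only if, for every other factor $l$ of its block, some visible set contains $k$ but not $l$.
\item In both classes, the sets $S_j$ of all perturbed features are identifiable up to one permutation of $\cK_S$. If every factor is identifiable, so are the supports of all masks, up to permutations within blocks.
\end{enumerate}
Parts 1 and 2 remain true for the larger classes defined by Assumptions \ref{a:reg}--\ref{a:rank} alone, if the sets (ii) are deleted from Definition~\ref{def:vis}.
\end{theorem}

The proof has four steps. (1) The parents of a circuit are functions of equally many factors of the second model. (2) The same holds for the shared parents of a perturbed feature, because its conditional law given the shared block is identified. (3) This property is preserved by unions and intersections, and independence removes the triangular ambiguity that remains. (4) If the criterion fails, a rotation or shear of two factors gives another admissible model.

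\begin{remark}
The criteria can be checked in polynomial time. Let $F$ be the set of features that are not children of $l$. A circuit with parent $k$ and without parent $l$ exists exactly when some child of $k$ can be deleted from $F$ without reducing the size of a maximum matching of $F$.
\end{remark}

\begin{remark}
Two anchors make $\{k\}$ visible, whether or not their links are proportional. So anchored masks meet the criteria. The remaining assumptions of \citet{MK26} neither imply nor follow from admissibility. As in their theorems, both of the models being compared satisfy the assumptions. The model built in step (4) may be denser than the original.
\end{remark}

\subsection{Negative-binomial case}

For counts, replace the first equation of \eqref{eq:model} by
\begin{equation}\label{eq:nb}
x_j^{(m)}\mid s^{(m)},\lambda\ \stackrel{ind}{\sim}\ \mathrm{NB}\big(\text{mean}=\exp(\lambda+s_j^{(m)}),\ \text{inv-disp}=\phi_j\big),\qquad \lambda\sim N(0,\tau^2).
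\end{equation}
The library size $e^\lambda$ is latent and independent of the factors. The mean of its logarithm has been absorbed into the decoder. The parameters $\tau,\phi_j\in(0,\infty)$ are unknown and common to all studies.

\begin{theorem}\label{thm:nb}
In each of the classes above, use the likelihood \eqref{eq:nb}. Require in addition that Assumptions \ref{a:count}(a) and \ref{a:rank} hold in study 1 for the map $f^{(1)}(z,\zeta)+\lambda\one$, with $\lambda$ counted as a parent of every feature. Then $\tau$ and all $\phi_j$ are identifiable, and the conclusions of Theorem~\ref{thm:split}(2) on the signal, and all of Theorem~\ref{thm:main}, hold.
\end{theorem}

The additional counting condition is just $G\ge2(K_S+K_1)+3$. The additional rank condition holds for almost all networks in Proposition~\ref{prop:net}.

\subsection{Selection by sparsity}

A fitted model need not be faithful. When the studies together perturb all relevant features, a sparsity penalty can replace that requirement. Define
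\[
\rho_w=\|W^{(S)}\|_0+w\sum_{m=1}^M|A_m| .
\]

\begin{theorem}\label{thm:pen}
Let model \eqref{eq:model} be admissible, and let every feature with a shared parent be perturbed in some study. Let $w>\|W^{(S)}\|_0$. Suppose that a second model has the same observed laws, satisfies Assumption \ref{a:reg}(a), has no more factors in study 1, and has $\wh\rho_w\le\rho_w$. Then:
\begin{enumerate}
\item The conclusions of Theorem~\ref{thm:split}(2) hold, and the shared masks have the same support up to a permutation of columns.
\item If both models have standard normal factors, each shared factor whose support differs from those of all other shared factors is recovered up to sign.
\item In general, each shared factor whose support is contained in that of no other shared factor is recovered up to a monotone map.
\end{enumerate}
\end{theorem}

Apart from Assumption~\ref{a:count}, part 1 places no condition on the pattern of the shared mask.

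\section{Examples and lower bounds}\label{sec:ex}

\parhead{Nested pathways.} Take two shared factors, a control study with $K_1=0$, and a case study with $K_2=1$. Five unperturbed features depend on $z_1$ and $z_2$. A sixth depends on $z_1$ and is perturbed in the case study. Every circuit has both shared factors as parents, so the only visible set that separates them is $S_6=\{1\}$. Among admissible models, both are identifiable in the normal class. In the general class $z_1$ is identifiable and $z_2$ is not.

\parhead{How many sparse features are needed?} Call feature $j$ \emph{sparse} if $S_j\ne\cK_S$. With $K\ge 2$ shared factors, the anchor assumption requires $2K$ sparse features.

\begin{corollary}\label{cor:log}
Let $K\ge2$. Among admissible models of the normal class with $K_S=K$, the least number of sparse features for which all shared factors can be identifiable is $\lceil\log_2K\rceil$. It is attained with $M=2$, $K_1=0$ and $K_2=1$.
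\end{corollary}

The next result shows that the study-specific factor is essential to this bound. It also shows that Assumption~\ref{a:count}(b) is within one feature of what is needed for the perturbed sets to determine the baseline map.

\begin{proposition}\label{prop:limits}
Let a model have standard normal factors and satisfy Assumption \ref{a:reg}(a), with each $f^{(m)}$ smooth on some non-empty open set. In each case below there is a second such model with the same dimensions and observed laws.
\begin{enumerate}
\item If all $K_m=0$ and at most $K_S-2$ features are sparse, the second model has the same mask, and its factors are not a signed permutation of the original ones.
\item If $K_m\ge1$ and some $R\subseteq\cK_S$ has fewer than $|R|$ children in $B_m$, the second model has the same perturbed sets and a different baseline map in study $m$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

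Within the admissible class, identifiability of each factor of a nonlinear multi-study model is decided by the masks. There are two sources of information: circuits, of which a pair of anchors is the smallest non-trivial case, and features on which shared and study-specific factors interact. The second source reduces the required number of sparse features exponentially. These results concern population distributions. They give no finite-sample rates, and they do not show that a variational fit reaches the identified solution.

\appendix
\section{Proofs}\label{sec:proofs}

Besides invariance of domain, we use the following standard facts \citep{EG92,LP86}.
\begin{enumerate}
\item[(F1)] A locally bi-Lipschitz homeomorphism $H$ of $\R^n$ and its inverse preserve null sets. The derivative $DH$ exists and is invertible almost everywhere. For locally Lipschitz $u$, the chain rule for $u\circ H$ holds almost everywhere.
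\item[(F2)] Let $F:\R^n\to\R^q$ be locally Lipschitz. If $q>n$, its image is null. If $DF$ has rank $q$ almost everywhere and $\xi$ has a density, then $F(\xi)$ has a density.
\item[(F3)] In a bipartite graph, the size $r$ of a maximum matching equals the size of a minimum vertex cover. If one side has $K$ vertices, then $K-r$ is the maximum, over subsets $R$ of that side, of $|R|$ minus the number of neighbors of $R$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:split}}

The first lemma adapts the argument of \citet{AR56}. Call a family of laws on $\R$ \emph{ordered} if its characteristic functions have no zeros and, of any two distinct members, one is the convolution of the other with a law that has a density. The centered normal laws form an ordered family.

\begin{lemma}\label{l:noise}
Let $s=F(\xi)$ and $\wh s=\wh F(\wh\xi)$, where $F:\R^K\to\R^G$ and $\wh F:\R^{\wh K}\to\R^G$ are locally Lipschitz and $\wh K\le K$. Suppose that $\xi$ has a density and that $F$ satisfies Assumptions \ref{a:count}(a) and \ref{a:rank}. Let $\varepsilon,\wh\varepsilon$ be independent of the signals, with independent coordinates drawn from one ordered family. If $s+\varepsilon\eqd\wh s+\wh\varepsilon$, then $\varepsilon\eqd\wh\varepsilon$.
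\end{lemma}

\begin{proof}
Let $D$ be the set of features whose two noise laws agree. Split the others into $E$, where the first model has the extra convolution factor, and $\wh E$, where the second has it. Cancelling the common characteristic functions gives
\[
s+\eta\eqd\wh s+\wh\eta .
\]
Here $\eta$ is independent of $s$, vanishes outside $E$ and has a density on $\R^E$. The same holds for $\wh\eta$, $\wh s$ and $\wh E$.

Let $D_0$ be a largest matchable subset of $D$, and put $\delta=K-|D_0|$. By (F2), $s_{D_0}\eqd\wh s_{D_0}$ has a density. Hence $\wh s_{D_0\cup E}\eqd(s_{D_0},s_E+\eta_E)$ has a density, and (F2) gives $|D_0|+|E|\le\wh K\le K$. So $|E|\le\delta$, and in the same way $|\wh E|\le\delta$.

Suppose that $\delta\ge1$. By (F3), some set $R$ of factors has exactly $|R|-\delta$ children in $D$. In particular $|R|\ge\delta$. Then $R$ has at most $|R|-\delta+2\delta\le2|R|$ children in all, contrary to Assumption~\ref{a:count}(a). So $\delta=0$ and $E=\wh E=\emptyset$.
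\end{proof}

\begin{lemma}\label{l:pert}
Part 1 of Theorem~\ref{thm:split} holds. Under its hypotheses, $\wh f^{(0)}$ takes values in $\cM_0$.
\end{lemma}

\begin{proof}
The map $\wh f^{(m)}$ is continuous and takes values almost everywhere in the closed set $\cM_m$, so it does so everywhere. By \eqref{eq:slice} and Assumption~\ref{a:reg}(b), $\wh f^{(0)}$ takes values in $\cM_0$.

Fix $m$. For $j\in\wh B_m$ we have $\wh f_j^{(m)}=\wh f_j^{(0)}$. Therefore
\begin{equation}\label{eq:proj}
s_J^{(m)}\in f_J^{(0)}(\R^{K_S})\quad\text{almost surely, for every }J\subseteq\wh B_m .
\end{equation}
From here on, parents and matchings refer to the first model. If $J\subseteq\wh B_m$ is matchable, then $s^{(m)}_J$ has a density. By \eqref{eq:proj} and (F2), $J$ has at least $|J|$ shared parents. This also applies to all subsets of $J$, so $J$ can be matched to shared factors alone.

Thus the graph between $\wh B_m$ and $\cK_S\cup\cK_m$ has a maximum matching, of size $r\le K_S$, that uses only shared factors. Take a vertex cover of size $r$, made of a set $F$ of factors and a set $E$ of features. Every vertex of the cover lies on the matching, so $F\subseteq\cK_S$. Put $R=\cK_S\setminus F$. Then $|E|=r-|F|\le|R|$.

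A feature in $\wh B_m\setminus E$ has all its parents in $F$. It therefore belongs to $B_m$ and is not a child of $R$. If $R\neq\emptyset$, Assumption~\ref{a:count}(b) gives
\[
|\wh B_m|\le|B_m|-(|R|+1)+|E|<|B_m| .
\]
If $R=\emptyset$, then $E=\emptyset$ and $\wh B_m\subseteq B_m$.
\end{proof}

Now let $H$ be a locally bi-Lipschitz homeomorphism of $\R^n$. For a set $D$ of output coordinates, let $U(D)$ be the set of inputs on which some $H_k$, $k\in D$, depends. A non-zero term in the expansion of $\det DH$ gives a permutation $\pi$ with $\pi(D)\subseteq U(D)$ for all $D$.

Call $D$ \emph{tight} if $|U(D)|=|D|$, or equivalently $U(D)=\pi(D)$. Unions of tight sets are tight. So are intersections, since $U(D\cap D')\subseteq\pi(D)\cap\pi(D')$ when $D$ and $D'$ are tight.

\begin{lemma}\label{l:span}
Let a countable family of locally Lipschitz functions $u$ have gradients that span $\R^D$ almost everywhere. If each $u\circ H$ depends only on the inputs in $\wh D$, then $U(D)\subseteq\wh D$.
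\end{lemma}

\begin{proof}
Let $i\notin\wh D$. By (F1), for almost every $y$ we have $\nabla u(H(y))^\top\partial_iH(y)=0$ for all $u$. Hence $\partial_iH_k=0$ almost everywhere for $k\in D$. Being locally Lipschitz, $H_k$ does not depend on input $i$.
\end{proof}

\begin{lemma}\label{l:tri}
(a) If $D$ is tight, then $y_{\pi(D)}\mapsto H_D(y)$ is a homeomorphism of $\R^{|D|}$.

(b) Let $D$ and $D\cup\{k\}$ be tight, with $k\notin D$. Let the random vectors $Y$ and $H(Y)$ have positive densities. Suppose that $Y_{\pi(k)}$ is independent of $Y_{\pi(D)}$ and that $H_k(Y)$ is independent of $H_D(Y)$. Then $H_k$ is a strictly monotone function of $y_{\pi(k)}$ alone.
\end{lemma}

\begin{proof}
(a) Write $H(a,b)=(p(a),q(a,b))$ with $a=y_{\pi(D)}$ and $p=H_D$. For fixed $a$, the map $q(a,\cdot)$ is a continuous injection between Euclidean spaces of equal dimension, so its image is open. The image is also closed, because $H$ is a homeomorphism. So $q(a,\cdot)$ is onto for every $a$. Injectivity of $H$ now forces $p$ to be injective. It is also onto and continuous, hence a homeomorphism.

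(b) By (a), applied to both sets, $H_k$ is a strictly monotone function of $y_{\pi(k)}$ for each fixed $y_{\pi(D)}$. By continuity, its direction does not depend on $y_{\pi(D)}$. Also by (a), $H_k(Y)$ is independent of $Y_{\pi(D)}$. So for almost every $y_{\pi(D)}$, this function carries the law of $Y_{\pi(k)}$ to the law of $H_k(Y)$. Both laws have continuous, strictly increasing distribution functions, so there is only one such function in each direction. Continuity extends the conclusion to every $y_{\pi(D)}$.
\end{proof}

\begin{lemma}\label{l:block}
Let the first model satisfy Assumptions \ref{a:reg}--\ref{a:rank}. Let the second satisfy Assumption \ref{a:reg}(a) and have the same signal laws and perturbed sets. Then the dimensions and baseline maps agree, and \eqref{eq:H} holds. The maps $H^{(m)}$ and $h$ are locally bi-Lipschitz and transport the factor laws.
\end{lemma}

\begin{proof}
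In both models the image of the decoder is the support of the signal. So $H^{(m)}=(f^{(m)})^{-1}\circ\wh f^{(m)}$ is a locally bi-Lipschitz homeomorphism that transports the factor laws, and $\wh K_S+\wh K_m=K_S+K_m$.

By Lemma~\ref{l:pert}, $H^{(m)}(\wh z,0)=(h(\wh z),0)$, where $h=(f^{(0)})^{-1}\circ\wh f^{(0)}$. This map is continuous and injective, so $\wh K_S\le K_S$.

By Assumption~\ref{a:count}(b) and (F3), $B_m$ has a matchable subset of size $K_S$. So the gradients of the $f_j^{(m)}$, $j\in B_m$, span $\R^{\cK_S}$ almost everywhere. Since $\wh B_m=B_m$, Lemma~\ref{l:span} gives $U(\cK_S)\subseteq\wh\cK_S$. Hence $\wh K_S=K_S$, the set $\cK_S$ is tight, and the shared outputs of $H^{(m)}$ equal $h(\wh z)$. By Lemma~\ref{l:tri}(a), $h$ is a homeomorphism. It is locally bi-Lipschitz as a restriction of $H^{(m)}$.

Both baseline maps send $\wh f^{(m)}(\wh z,\wh\zeta)$ to $f^{(0)}(h(\wh z))=\wh f^{(0)}(\wh z)$.
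\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Part 1 is Lemma~\ref{l:pert}. For part 2, apply Lemma~\ref{l:noise} in study 1, taking $F$ from a model with the larger number of factors. This gives $\wh\Sigma=\Sigma$. By deconvolution, the signal laws agree in every study. Part 1, applied in both directions, gives $\wh A_m=A_m$. Lemma~\ref{l:block} gives the rest.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In the next three lemmas we assume the hypotheses of Lemma~\ref{l:block}. A subset of $\cK_S$ is tight for $H^{(m)}$ exactly when it is tight for $h$, so its tightness does not depend on $m$.

\begin{lemma}\label{l:circ}
Suppose that both models satisfy Assumption~\ref{a:rank}. Then $P_m(J)$ is tight for $H^{(m)}$ whenever $J$ is a circuit of study $m$.
\end{lemma}

\begin{proof}
A set that is not matchable never has a Jacobian of full row rank. So in each model, a set is matchable exactly when its Jacobian has full row rank almost everywhere. By (F1), the two models have the same matchable sets, and hence the same circuits. Thus $|P_m(J)|=|\wh P_m(J)|=|J|-1$.

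The gradients of the features in $J$ have rank $|J|-1$, so they span $\R^{P_m(J)}$ almost everywhere. Lemma~\ref{l:span} gives $U(P_m(J))\subseteq\wh P_m(J)$.
\end{proof}

\begin{lemma}\label{l:int}
Suppose that the first model satisfies Assumption~\ref{a:int}. Then $U(S_j)\subseteq\wh S_j$ for every perturbed feature $j$. If both models satisfy it, then $S_j$ is tight and $\wh S_j=\pi(S_j)$.
\end{lemma}

\begin{proof}
Draw $(\wh z,\wh\zeta)$ from the second model in study $m$. Then $g^{(m)}(\wh z,\wh\zeta)$ has law $p_m$ and is independent of $h(\wh z)$. As $h$ is a homeomorphism, it is independent of $\wh z$. Since $\wh\zeta$ is also independent of $\wh z$, the vector $g^{(m)}(y,\wh\zeta)$ has law $p_m$ for almost every fixed $y$.

For each function $u$ in Assumption~\ref{a:int}, it follows that
\[
u(h(y))=\E\,\psi\big(f_j^{(m)}(h(y),g^{(m)}(y,\wh\zeta))\big)=\E\,\psi\big(\wh f_j^{(m)}(y,\wh\zeta)\big)
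\]
for almost every $y$. The right side depends only on $y_{\wh S_j}$. The left side is continuous, so it too depends only on $y_{\wh S_j}$. Lemma~\ref{l:span}, applied to $h$, gives $\pi(S_j)\subseteq U(S_j)\subseteq\wh S_j$.

If the second model satisfies Assumption~\ref{a:int}, the same argument for the inverse maps gives $|\wh S_j|\le|S_j|$.
\end{proof}

\begin{lemma}\label{l:sep}
Fix a block. Let $Q=\emptyset$ if it is the shared block, and $Q=\cK_S$ otherwise. Let $\mathcal V$ be a family of subsets of the block such that $Q\cup V$ is tight for each $V\in\mathcal V$. Let $k$ belong to the block, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For each other $l$ in the block, some $V\in\mathcal V$ contains $k$ but not $l$.
\item[(b)] Both models have standard normal factors, and for each other $l$ in the block, some $V\in\mathcal V$ contains exactly one of $k,l$.
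\end{enumerate}
Then coordinate $k$ of \eqref{eq:H} is a strictly monotone function of one factor of the corresponding block.
\end{lemma}

\begin{proof}
Since $U(\cK_S)=\wh\cK_S$, the permutation $\pi$ respects the blocks, and we may add the whole block to $\mathcal V$. Let $N(l)$ be the intersection of the members of $\mathcal V$ that contain $l$. Each set $Q\cup N(l)$ is tight.

In case (a), $N(k)=\{k\}$. Apply Lemma~\ref{l:tri}(b) with $D=Q$, using independence between blocks.

In case (b), let $l\in N(k)\setminus\{k\}$. Every member containing $k$ contains $l$, so $N(l)\subseteq N(k)$. A member that separates the two must therefore contain $l$ and not $k$, so $k\notin N(l)$. It follows that $N(k)\setminus\{k\}$ is the union of these sets $N(l)$. Thus $D=Q\cup(N(k)\setminus\{k\})$ and $D\cup\{k\}$ are both tight. All factors are independent, so Lemma~\ref{l:tri}(b) applies.
\end{proof}

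\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Theorem~\ref{thm:split} supplies the hypotheses of Lemma~\ref{l:block}. For a circuit $J$, both $P_m(J)\cap\cK_S$ and $P_m(J)\cup\cK_S$ are tight, by Lemma~\ref{l:circ} and tightness of $\cK_S$. The sets of type (ii) are tight by Lemma~\ref{l:int}. Apply Lemma~\ref{l:sep} to the visible sets.

\emph{Necessity.} Suppose that the criterion fails for the pair $k,l$. Define a linear map $O$ of their block that fixes the other coordinates.
\begin{itemize}
\item In part 1, $O$ rotates the $(k,l)$ plane by an angle in $(0,\pi/2)$. Make every child of either factor a child of both.
\item In part 2, $O$ replaces $y_k$ by $y_k+cy_l$, with $c\ne0$. Make every child of $k$ a child of $l$.
\end{itemize}
Compose the decoders with $O$, and transform the law of the block by $O^{-1}$. The result respects the enlarged masks and \eqref{eq:slice}, belongs to the same class of factor distributions, and has the same observed laws. Its change of coordinates is $O$, whose $k$th coordinate depends on two factors. It remains to check admissibility.

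Assumptions \ref{a:reg}(a) and \ref{a:reg}(b) are unaffected. A child of $k$ or $l$ can be constant, in all studies, along at most one direction of the $(k,l)$ plane. So Assumption~\ref{a:reg}(c) holds for all but finitely many choices of the angle or of $c$. The perturbed sets are unchanged and the masks have only grown, so Assumption~\ref{a:count} holds.

Because the criterion fails, no circuit of any study gains a parent. Every old circuit therefore remains unmatchable, and the matchable sets are unchanged. The ranks of the Jacobians are unchanged too, so Assumption~\ref{a:rank} holds.

If the block is study-specific, the functions $u$ of Assumption~\ref{a:int} are unchanged. If it is shared, they become $u\circ O$. Failure of the criterion for the sets of type (ii) means that each such $S_j$ is unchanged and that $O^\top$ maps $\R^{S_j}$ onto itself. So Assumption~\ref{a:int} holds.

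\emph{Remaining claims.} The first claim of part 3 is in Lemma~\ref{l:int}. If every factor is identifiable, each $H^{(m)}$ acts coordinate by coordinate after a permutation within blocks, so the masks agree by Assumption~\ref{a:reg}(c). Finally, in both directions of parts 1 and 2, Assumption~\ref{a:int} and the sets of type (ii) were used only together. Omitting both proves the last sentence of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nb}}

Take two models of the class with the same observed laws. The counts are conditionally independent Poisson variables with rates $\exp(\lambda+s_j^{(m)})\,\gamma_{\phi_j}/\phi_j$, where the $\gamma_{\phi_j}$ are independent gamma variables with shapes $\phi_j$ and unit scale. The probability generating function of the counts gives the Laplace transform of the rates on $[0,1]^G$. By analytic continuation it determines their law. So the law of
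\[
s^{(m)}+\lambda\one+\varepsilon,\qquad \varepsilon_j=\log(\gamma_{\phi_j}/\phi_j),
\]
is the same in both models.

These noise laws form an ordered family. Their characteristic functions $\phi^{-it}\Gamma(\phi+it)/\Gamma(\phi)$ have no zeros. For $\phi<\phi'$, we have $\gamma_\phi\eqd\gamma_{\phi'}\beta$ with an independent $\beta\sim\mathrm{Beta}(\phi,\phi'-\phi)$.

Let $K=K_S+K_1$, and label the models so that the second has at most $K$ factors in study 1. Lemma~\ref{l:noise}, with $\lambda$ as an additional factor, gives $\wh\phi_j=\phi_j$. Hence
\begin{equation}\label{eq:lib}
s^{(m)}+\lambda\one\eqd\wh s^{(m)}+\wh\lambda\one\quad\text{for all }m .
\end{equation}

By (F3), some set $J$ of $K+1$ features is matchable in study 1 when $\lambda$ is counted. So $s_J^{(1)}+\lambda\one$ has a density. Fix $j_0\in J$. The $K$ differences $s^{(1)}_j-s^{(1)}_{j_0}$, $j\in J\setminus\{j_0\}$, then have a joint density. By \eqref{eq:lib}, so do the corresponding differences in the second model.

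Suppose that $\tau\ne\wh\tau$, and cancel the smaller normal variable in \eqref{eq:lib}. One of $s_J^{(1)}$ and $\wh s_J^{(1)}$ is then distributed as the other plus $\eta\one$, with $\eta$ an independent non-degenerate normal variable. It therefore has a density on $\R^{K+1}$, which contradicts (F2). So $\tau=\wh\tau$, and the signal laws agree in every study.

The proofs of Theorem~\ref{thm:split}(2) and of sufficiency in Theorem~\ref{thm:main} now apply unchanged. For necessity, the model built from $O$ must also meet the two additional conditions. The counting condition is preserved when masks grow. A set is matchable with $\lambda$ counted exactly when it becomes matchable without $\lambda$ after at most one feature is deleted. These sets are unchanged, as are the ranks. \qed

\subsection{Proof of Theorem~\ref{thm:pen}}

By Lemma~\ref{l:noise}, the noise and the signal laws agree. By Lemma~\ref{l:pert}, if $\wh A_m\ne A_m$ for some $m$, then
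\[
\wh\rho_w-\rho_w\ge w-\|W^{(S)}\|_0>0 .
\]
So the perturbed sets agree, Lemma~\ref{l:block} applies, and $\|\wh W^{(S)}\|_0\le\|W^{(S)}\|_0$.

Every feature with $S_j\neq\emptyset$ is perturbed, so Lemma~\ref{l:int} gives $\pi(S_j)\subseteq U(S_j)\subseteq\wh S_j$ for all $j$. Summing cardinalities shows that all these inclusions are equalities. This proves part 1 and shows that every $S_j$ is tight. Parts 2 and 3 follow from Lemma~\ref{l:sep} with $\mathcal V=\{S_1,\dots,S_G\}$. \qed

\subsection{Proof of Proposition~\ref{prop:net}}

There are finitely many activation patterns. For each, an entry of the Jacobian that the mask permits is a non-zero multiple of its own skip weight $\alpha_{jk}$, plus a term free of $\alpha$. The minor along any matching is therefore a non-zero polynomial in $\alpha$. This remains true when a column of ones is appended. So Assumptions \ref{a:reg}(c) and \ref{a:rank}, and the rank condition of Theorem~\ref{thm:nb}, hold for almost all weights.

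For Assumption~\ref{a:int}, fix $j\in A_m$ with $q=|S_j|\ge1$, and let $\zeta_1$ be one of its specific parents. Write the input of unit $i$ as $a_i^\top z+b_i^\top\zeta+d_i$. For almost all hidden weights, $a_1,\dots,a_q$ form a basis of $\R^{S_j}$ and every $b_{i1}$ is non-zero. Fix such weights.

The moments $u_r(z)=\E\,f_j^{(m)}(z,\zeta)^r$ are locally Lipschitz. At each $z$ the kinks have probability zero, so dominated convergence gives
\[
\nabla u_r(z)=r\,\E\big[(f_j^{(m)})^{r-1}\nabla_zf_j^{(m)}\big] .
\]
This is a polynomial in the output weights $\theta=(\alpha_{j0},\alpha_j,c_{j1},\dots,c_{jL})$.

For almost every $z$, the numbers $t_i=-(a_i^\top z+d_i)/b_{i1}$, $i\le q$, are distinct. Fix such a $z$, and choose $\theta$ so that
\[
f_j^{(m)}=\zeta_1+\epsilon\sum_{i\le q}(a_i^\top z+b_i^\top\zeta+d_i)_+ .
\]
Let $\chi_i(t)$ be the probability that unit $i$ is active given $\zeta_1=t$. As $\epsilon\to0$,
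\[
\frac{\nabla u_r(z)}{r\epsilon}\ \longrightarrow\ \sum_{i\le q}a_i\,\E\big[\zeta_1^{r-1}\chi_i(\zeta_1)\big] .
\]
Suppose that $\omega\in\R^{S_j}$ is orthogonal to all these limits. Polynomials are dense in $L^2$ of the normal law, so $\sum_i(a_i^\top\omega)\chi_i=0$ almost everywhere.

The distributional derivative of $\chi_i$ is, up to sign, a possibly degenerate normal law with mean $t_i$. After convolution with a standard normal law these become distinct non-degenerate normal laws, which are linearly independent \citep{Te63}. Hence $a_i^\top\omega=0$ for all $i\le q$, and $\omega=0$.

So some $q\times q$ determinant of the vectors $\nabla u_r(z)$ is non-zero for small $\epsilon>0$, and is thus a non-zero polynomial in $\theta$. For almost every $z$, the gradients therefore span $\R^{S_j}$ for almost every $\theta$. Fubini's theorem exchanges the two quantifiers. \qed

\subsection{Proofs for Section~\ref{sec:ex}}

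\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $n=\lceil\log_2K\rceil$. With fewer than $n$ sparse features, two shared factors have the same children. No visible set separates them, so they are not identifiable.

Conversely, let $K_1=0$ and $K_2=1$. Take $2K+1$ unperturbed features that depend on all shared factors. Add $n$ features that are perturbed in study 2, and let the $j$th of them have shared parent $k$ when the $j$th binary digit of $k-1$ is one. Assumptions \ref{a:count} and \ref{a:reg}(b) hold.

Use the networks of Proposition~\ref{prop:net}. In each study all factors can be matched to distinct features, so the linear part is injective for almost all $\alpha$. If the $c_{ji}$ are small enough, the decoders are bi-Lipschitz. Thus Assumption~\ref{a:reg}(a) holds on a non-empty open set of weights, and almost all weights in that set give admissible models.

The visible sets of type (ii) separate all pairs of shared factors. Apply Theorem~\ref{thm:main}.
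\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
We use the following construction. Let $(t,b,c)$ be smooth local coordinates on the factor space, with $b$ and $c$ scalar. Replace $c$ by the integral of the density with respect to $c$, so that the normal law becomes Lebesgue measure, and center the chart at the origin.

Now rotate $(b,c)$ through the angle $\vartheta(\|t\|^2+b^2+c^2)$, where $\vartheta$ is smooth, $\vartheta(0)=1$, and its support is small. For each $t$ this rotates circles rigidly, so it preserves volume. Extending by the identity gives a diffeomorphism $\Phi$ that preserves the normal law. It fixes $t$, changes $b$ somewhere, and is the identity outside a compact subset of the chart.

(1) The sparse features have rank at most $K_S-2$. By the constant rank theorem, there is a chart in which they depend on $t$ alone. Put $\wh f^{(m)}=f^{(0)}\circ\Phi$ for all $m$. The sparse features are unchanged and the others may depend on every factor, so the mask is respected. The map $\Phi$ is not the identity but equals it outside a compact set, so it is not a signed permutation.

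(2) The features in $B_m$ are functions of $z$ with rank less than $K_S$. Choose a small box, disjoint from $\{\zeta=0\}$, on which $f^{(m)}$ is smooth and this rank is constant. There are coordinates $(t',b)$ for $z$ in which these features depend on $t'$ alone. Take $c=\zeta_1$ and $t=(t',\zeta_2,\dots,\zeta_{K_m})$.

Put $\wh f^{(m)}=f^{(m)}\circ\Phi$, keep the other decoders, and let the features in $A_m$ have all factors of study $m$ as parents. The features in $B_m$ are unchanged, and \eqref{eq:slice} holds because $\Phi$ is the identity on $\{\zeta=0\}$. Since $\Phi$ changes $z$ somewhere and $f^{(0)}$ is injective, the baseline maps differ.
\end{proof}

\end{document}
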